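# A short proof of strong uniform consistency for kernel regression with panel count data

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang & Yu (2019) estimate the time-varying coefficient of a mean model for panel counts by maximizing a local polynomial partial likelihood. Their main theorem gives an almost sure uniform rate of convergence. We prove it from Bernstein's inequality and one Taylor expansion about the true coefficient curve. The proof uses fewer conditions and improves the bias term from $h$ to $h^{p+1}$. The same expansion gives asymptotic normality, with a variance that corrects the one originally stated. The original assumptions on the visit times cannot all hold literally, so we prove both results under two consistent versions of them.

## 1. Introduction

In a panel count study, each subject is examined at a few visits, and only the number of events accumulated by each visit is recorded. Proportional mean models with constant coefficients have been fitted to such data by estimating equations (Hu et al., 2003) and by likelihood methods (Wellner & Zhang, 2007). For the Cox model, Cai & Sun (2003) and Tian et al. (2005) estimated time-varying coefficients by kernel-weighted partial likelihood. Wang & Yu (2019) carried that method over to panel counts. Their Theorem 1 gives a strong uniform consistency rate, and their Theorem 2 a normal limit.

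The only proof of their Theorem 1 that we know is the original one, modelled on Härdle et al. (1988). It controls the score over a whole neighbourhood of the parameter. This takes a uniform law for manageable processes, a truncation of the covariate, and three successive grids, in the parameter, the time point and the increment. Their Theorem 2 needs a separate argument, using a functional central limit theorem and an almost sure representation. Uniform results for other local polynomial estimators were obtained by Claeskens & Van Keilegom (2003), Kong et al. (2010) and Muia (2026).

In this paper, every probability estimate is made at the true coefficient curve. Three observations make this sufficient. First, the original conditions force the covariate to be bounded, so no truncation is needed. Second, the logarithm of the risk-set sum then has a bounded third derivative, so Taylor's formula handles the dependence on the parameter. Third, the risk-set sums enter only at the $O(n)$ visit times, so a union bound replaces the uniform law.

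The tools themselves are known. The use of concavity for partial likelihood goes back to Andersen & Gill (1982). Hjort & Pollard (1993) combined it with a Taylor bound to obtain consistency and normality together, and theirs is the closest earlier argument. Kuchibhotla (2018) gave deterministic versions that use only the score and Hessian at the target. The reduction of a kernel average to increments over intervals follows Härdle et al. (1988), as it does in Wang & Yu (2019).

The model and estimator are described in §2, the theorems are stated in §3, and §4 comments on their scope. Appendix 1 contains two lemmas and Appendix 2 the proofs. All comparisons refer to the 2019 preprint; we have not checked the text of the later journal version.

## 2. The mean model and the local partial likelihood

### 2·1. The conditional mean model

Let $T=[0,\tau]$. Subject $i$ has a scalar covariate $Z_i$, a nondecreasing event count $N_i(u)\ge0$ and a censoring time $C_i$. The process $O_i$ counts the subject's visits, which occur at distinct times, and we also regard $O_i$ as a measure on $T$. A jointly measurable process $o_i(u)\geq0$, specified in §2·3, gives the subject's weight in the risk set at time $u$.

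The $n$ subjects are independent and identically distributed. Given $Z_i$, the three components $N_i$, $C_i$ and $(O_i,o_i)$ are independent. The model is
$$
E\{N_i(u)\mid Z_i=z\}=\mu(u\mid z)=\mu_0(u)\exp\{\beta(u)z\}.
$$
Write $Y_i(u)=1(C_i\ge u)$, $p_1(u\mid z)=\operatorname{pr}(C_i\ge u\mid Z_i=z)$, and
$$
dA_i(u)=Y_i(u)N_i(u)\,dO_i(u),\qquad \bar A=n^{-1}\sum_{i=1}^nA_i .
$$

### 2·2. Local kernel estimation

Fix a degree $p\ge0$, a kernel $K$ and a bandwidth $h=h_n$, and let $K_h(\cdot)=K(\cdot/h)/h$. For a target time $t$ and $\boldsymbol\beta=(\beta_0,\ldots,\beta_p)^{\mathrm T}$, put
$$
\theta(u)=\sum_{k=0}^p\beta_k(u-t)^k,\qquad 
\psi_u(b)=\log\Big\{n^{-1}\sum_{j=1}^nY_j(u)o_j(u)e^{bZ_j}\Big\}.
$$
The local partial log-likelihood of Wang & Yu (2019) is
$$
\mathcal L_n(\boldsymbol\beta)=n^{-1}\sum_{i=1}^n\int_TK_h(u-t)\big\{\theta(u)Z_i-\psi_u(\theta(u))\big\}\,dA_i(u). \tag{1}
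$$
The estimator $\widehat{\boldsymbol\beta}=(\widehat\beta_0(t),\ldots,\widehat\beta_p(t))^{\mathrm T}$ solves $\mathcal L_n'(\boldsymbol\beta)=0$. Its target is $\boldsymbol\beta^*=(\beta(t),\beta'(t),\ldots,\beta^{(p)}(t)/p!)^{\mathrm T}$.

### 2·3. The observation process

Wang & Yu take $o_i(u)$ to be the jump of $O_i$ at $u$. They assume that $p_2(u\mid z)=E\{o_i(u)\mid Z_i=z\}$ is positive for all $u\in T$, and they compute expectations by the rule $E\{dO_i(u)\mid Z_i=z\}=p_2(u\mid z)\,du$.

These requirements are incompatible, because a bounded counting process can jump with positive probability at only countably many fixed times. A proof that relied on all of them would have no content. We assume
$$
E\{dO_i(u)\mid Z_i=z\}=p_2(u\mid z)\,\nu(du),\qquad 
E\{o_i(u)\mid Z_i=z\}=\delta\,p_2(u\mid z)\quad(u\in\operatorname{supp}\nu), \tag{2}
$$
with $o_i$ and $p_2$ bounded, under either of two schemes.

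*Scheme A.* Here $\delta=1$ and $\nu$ is Lebesgue measure. No further relation between $o_i$ and $O_i$ is required.

*Scheme B.* Here $o_i(u)$ is the jump of $O_i$ at $u$. Visits fall on the lattice $\{\delta,2\delta,\ldots\}\cap T$, and $\nu$ gives mass $\delta$ to each lattice point. The spacing $\delta=\delta_n$ satisfies $\delta/h\to0$ and $n\delta/\log n\to\infty$. The function $p_2$ and the law of $(N_i,C_i,Z_i)$ do not depend on $n$.

Scheme A keeps the two identities used in the original proof and drops the requirement that conflicts with them. A theorem proved under Scheme A therefore contains the original statement. The scheme is not empty: if visits are independent of the covariate, one may take $o_i(u)=p_2(u)$, which weights all uncensored subjects equally.

Scheme B keeps the original definition of $o_i$, so that subjects seen on the same day are compared with each other. Ties are essential for that definition. Without them, each risk set in (1) has one member and the likelihood is constant.

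## 3. Asymptotic properties

### 3·1. Strong uniform consistency

For $j=0,1,2$, define
$$
q_j(t)=E\{p_1(t\mid Z)p_2(t\mid Z)\mu(t\mid Z)Z^j\},\qquad e(t)=\frac{q_1(t)}{q_0(t)},\qquad \sigma_1(t)=q_2(t)-\frac{q_1^2(t)}{q_0(t)} .
$$
The following conditions are numbered as in Wang & Yu (2019).

*Condition 1.* The kernel $K$ is a symmetric probability density of bounded variation that vanishes outside $[-1,1]$.

*Condition 2.* There is a constant $B$ such that $N_i(\tau)\le B$ and $O_i(T)\le B$.

*Condition 3.* The function $\beta$ has $p+1$ continuous derivatives on $T$.

*Condition 4.* For almost every covariate value $z$, the functions $\mu_0(t)$, $p_1(t\mid z)$, $p_2(t\mid z)$ and $\beta(t)z$ are positive and continuous on $T$.

*Condition 5.* The functions $q_0,q_1,q_2$ are continuous, $q_0>0$, and $\inf_T\sigma_1>0$.

The preprint prints $\inf\sigma_1<\infty$, but its proof divides by this infimum. Under the other conditions, the infimum vanishes only when $Z$ is constant. In that case the score is identically zero, and $\boldsymbol\beta^*$ is itself a solution. We do not impose $N_i(0)=0$, which would conflict with $\mu_0(0)>0$.

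**Theorem 1.** *Assume Conditions 1–5 and either scheme, and let $h\to0$ and $nh/\log n\to\infty$. Almost surely, for all large $n$ and every $t\in T$, the equation $\mathcal L_n'(\boldsymbol\beta)=0$ has a unique solution, which maximizes (1). For $k=0,\ldots,p$, almost surely,*
$$
\sup_{t\in T}\Big|\widehat\beta_k(t)-\frac{\beta^{(k)}(t)}{k!}\Big|
=O\Big[h^{-k}\Big\{\Big(\frac{\log n}{nh}\Big)^{1/2}+h^{p+1}\Big\}\Big].
$$

Since $h^{p+1}\le h$ for large $n$, this implies Theorem 1 of Wang & Yu (2019), for every degree and on the whole interval, including its endpoints. Their additional assumptions $h\ge(\log n/n)^{1-2/\lambda}$, $\sup q_1/q_0<1$ and $K(\pm1)=0$ are not needed. Under Scheme B, the conclusion holds however the samples for different $n$ are placed on one probability space.

### 3·2. Asymptotic normality

Let $H=\operatorname{diag}(1,h,\ldots,h^p)$ and $\mathbf v=(1,v,\ldots,v^p)^{\mathrm T}$, and set
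$$
\Omega_1=\int K(v)\mathbf v\mathbf v^{\mathrm T}dv,\qquad 
\Omega_2=\int K^2(v)\mathbf v\mathbf v^{\mathrm T}dv,\qquad 
\mathbf b=\int K(v)v^{p+1}\mathbf v\,dv .
$$
Define $\sigma_2(t)=E[p_1(t\mid Z)p_2(t\mid Z)\{Z-e(t)\}^2\sigma(t\mid Z)]$, where
$$
\sigma(t\mid z)=\begin{cases}E\{N_i^2(t)\mid Z_i=z\}&\text{under Scheme A},\\ \operatorname{var}\{N_i(t)\mid Z_i=z\}&\text{under Scheme B}.\end{cases} \tag{3}
$$

**Theorem 2.** *Assume Conditions 1–5 and either scheme. Let $h\to0$, $nh\to\infty$ and $nh^{2p+3}=O(1)$. Fix $t\in(0,\tau)$ such that*
$$
\operatorname{pr}\{O_i([t-h,t+h])\ge2\}=o(h). \tag{4}
$$
*Then $\widehat{\boldsymbol\beta}$ exists and is unique with probability tending to one, and, in distribution,*
$$
(nh)^{1/2}\Big\{H(\widehat{\boldsymbol\beta}-\boldsymbol\beta^*)-\frac{h^{p+1}\beta^{(p+1)}(t)}{(p+1)!}\,\Omega_1^{-1}\mathbf b\Big\}
\to N\big(0,\ \sigma_1^{-2}(t)\sigma_2(t)\,\Omega_1^{-1}\Omega_2\Omega_1^{-1}\big).
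$$

The bandwidth conditions, the bias and the form of the covariance agree with Theorem 2 of Wang & Yu (2019). That theorem has $\mu^2(t\mid z)$ in place of (3), and it omits (4). Both changes are needed.

For the first, take $\tau=1$, $\beta\equiv1$, $\mu_0(t)=(1+t)/8$ and $Z$ uniform on $\{1/4,1/2\}$. Let each subject have one uniformly distributed visit and no censoring. Put $N_i(t)=1\{V_i\le\mu(t\mid Z_i)\}$, where $V_i$ is an independent uniform variable on $(0,1)$. Then (3) equals $\mu$ under Scheme A and $\mu(1-\mu)$ under Scheme B. Both exceed $\mu^2$, since $\mu<1/2$, so the original variance is too small under either scheme.

For the second, modify this example under Scheme A. With probability $1/2$ a subject has no visit, and otherwise has visits at $1/2\pm U_i$, with $U_i$ uniform on $(0,1/2)$. This leaves $p_2$ unchanged. For $p=0$ and $t=1/2$, however, the cross terms in (A10) below have the same limit as the diagonal terms, and the variance doubles. Condition (4) excludes such clustering. It holds, for instance, when a subject's visits are separated by a fixed minimum gap.

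## 4. Discussion

The proof of Theorem 1 uses the data through three quantities: the risk-set moments at the visit times, the kernel moments of $\bar A$, and the score at the true curve. None depends on the parameter being fitted, and each is controlled by Bernstein's inequality and a union bound. The rest of the argument is deterministic and also gives Theorem 2. No Poisson assumption is used.

We have not treated the baseline estimator or the covariance estimator of Wang & Yu (2019). The latter is built from $\mu^2(t\mid z)$ and would have to be modified to agree with (3).

## Appendix 1

### Notation and two lemmas

The letter $c$ denotes a constant that does not depend on $n$ or $t$ and may change between occurrences. Inside integrals over $T$ we write $v=(u-t)/h$ and $K_h=K_h(u-t)$. Put $\rho_n=\{\log n/(nh)\}^{1/2}$. We begin with three elementary facts.

*The covariate is bounded.* Condition 2 gives $\mu(\tau\mid Z)\le B$. By Condition 4,
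$$
0<\beta(\tau)Z\le\log\{B/\mu_0(\tau)\}\quad\text{almost surely},
$$
so $\beta(\tau)\neq0$ and $|Z|\le c$. The derivatives $\psi_u'(b)$, $\psi_u''(b)$ and $\psi_u'''(b)$ are the mean, variance and third central moment of $Z_1,\ldots,Z_n$ under weights proportional to $Y_j(u)o_j(u)e^{bZ_j}$. They are therefore bounded uniformly in $n$, $u$ and $b$, provided that some weight is positive. Write $\bar Z(u)=\psi_u'(\beta(u))$, and set $\bar Z(u)=0$ if all the weights vanish.

*Bernstein's inequality.* For independent variables with $|X_i|\le c$,
$$
\operatorname{pr}\Big\{\Big|\sum_i(X_i-EX_i)\Big|>y\Big\}\le2\exp\Big\{-\frac{y^2}{2\sum_i\operatorname{var}X_i+4cy/3}\Big\}
$$
(Boucheron et al., 2013, Ch. 2). Suppose that $\sum_iE|X_i|\le cn\gamma$ and $n\gamma\ge\log n$. Take $y=D(n\gamma\log n)^{1/2}$, which is at most $Dn\gamma$. For a large enough $D$, depending only on $c$, we obtain
$$
\operatorname{pr}\Big\{\Big|\sum_i(X_i-EX_i)\Big|>D(n\gamma\log n)^{1/2}\Big\}\le2n^{-4}. \tag{A1}
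$$

*Reduction to intervals.* On $[-1,1]$, the function $K(v)v^k$ is a difference of two bounded, nonnegative, nondecreasing functions. Each of these is the integral of the indicators of its upper level sets, which are intervals. By Fubini's theorem, every finite signed measure $\xi$ on $T$ satisfies
$$
\Big|\int K_hv^k\,d\xi\Big|\le\frac ch\sup_{|J|\le2h}|\xi(J)|, \tag{A2}
$$
where $J$ ranges over subintervals of $T$ and $|J|$ denotes length.

**Lemma A1.** *Assume Conditions 1–5 and either scheme, and put $\epsilon_n=\{\log n/(n\delta)\}^{1/2}$. Outside an event of probability $O(n^{-3})$, uniformly over the visit times $u$ of all subjects, $\psi_u$ is finite and*
$$
\bar Z(u)=e(u)+O(\epsilon_n),\qquad \psi_u''(\beta(u))=\sigma_1(u)/q_0(u)+O(\epsilon_n).
$$

*Proof.* For $j=0,1,2$, let
$$
S_j(u)=(n\delta)^{-1}\sum_{i=1}^nY_i(u)o_i(u)\mu(u\mid Z_i)Z_i^j .
$$
Condition on one subject, and let $u$ be one of that subject's visit times. The other $n-1$ summands are independent and bounded. By (2), each has mean $\delta q_j(u)$ and absolute mean at most $c\delta$. Apply (A1) with $\gamma=\delta$. The omitted subject changes the centred sum by at most a constant, so $|S_j(u)-q_j(u)|\le c\epsilon_n$ with conditional probability at least $1-2n^{-4}$.

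Now take a union bound over the $n$ subjects and their at most $B$ visits each. The result follows because $\bar Z=S_1/S_0$, $\psi_u''(\beta(u))=S_2/S_0-(S_1/S_0)^2$, $\inf q_0>0$ and $\epsilon_n\to0$. ∎

**Lemma A2.** *Let $\xi_1,\ldots,\xi_n$ be independent random signed measures on $T$ with total variations $|\xi_i|(T)\le c$. Put $\xi=n^{-1}\sum_i\xi_i$ and $\Lambda=n^{-1}\sum_iE|\xi_i|$. Suppose that $nh\ge\log n\ge1$, and that $\Lambda(J)\le ch$ whenever $|J|\le2h$. Then, outside an event of probability $O(n^{-2})$,*
$$
\sup_{t\in T}\Big|\int K_hv^k\,d(\xi-E\xi)\Big|=O(\rho_n).
$$
*The implied constants depend only on $c$, $K$ and $k$.*

*Proof.* As in the proof of the Glivenko–Cantelli theorem, cut $T$ at its endpoints and at the points $\inf\{s:\Lambda([0,s])\ge j/n\}$ for $1\le j\le n\Lambda(T)$. This divides $T$ into $O(n)$ cells, namely the cut points and the open gaps between them. Each gap $G$ has $\Lambda(G)\le1/n\le h$.

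Apply (A1), with $\gamma=h$, to the variables $\xi_i(J')$ for every interval $J'$ that is a union of cells and has length at most $2h$. Apply it also to the variables $|\xi_i|(G)$ for every gap $G$. There are $O(n^2)$ applications, so all the bounds hold outside an event of probability $O(n^{-2})$.

Any interval $J$ with $|J|\le2h$ consists of one such $J'$, possibly empty, and parts of at most two gaps. Hence
$$
|(\xi-E\xi)(J)|\le3D(h\log n/n)^{1/2}+4/n=O(h\rho_n),
$$
and (A2) completes the proof. ∎

## Appendix 2

### Proofs of the theorems

*Proof of Theorem 1.* The $O(\cdot)$ and $o(\cdot)$ terms below have nonrandom bounds, uniform in $t\in T$, that hold outside an event of probability $O(n^{-2})$. By the Borel–Cantelli lemma, almost surely these bounds hold for all large $n$.

*Step 1: kernel moments.* Let $m_k(t)=\int_TK_hv^k\,du$. We claim that
$$
\int K_hv^k\,d\bar A=q_0(t)m_k(t)+o(1)\qquad(0\le k\le2p+1). \tag{A3}
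$$
By (2) and conditional independence, $E\{Z_i^j\,dA_i(u)\}=q_j(u)\,\nu(du)$. For an interval $J$, the mass $\nu(J)$ equals $|J|$ under Scheme A, and differs from $|J|$ by at most $\delta=o(h)$ under Scheme B. Lemma A2 therefore lets us replace $d\bar A$ by $q_0(u)\,\nu(du)$. Uniform continuity then replaces $q_0(u)$ by $q_0(t)$, and (A2) replaces $\nu(du)$ by $du$. Each replacement costs $o(1)$, which proves (A3).

*Step 2: the score at the true curve.* We claim that
$$
W(t):=n^{-1}\sum_i\int K_h\mathbf v\,\{Z_i-\bar Z(u)\}\,dA_i(u)=O(\rho_n). \tag{A4}
$$

Under Scheme A, Lemma A1 and (A3) show that replacing $\bar Z$ by $e$ changes $W(t)$ by $O\{(\log n/n)^{1/2}\}$. The measures $\{Z_i-e(u)\}\,dA_i(u)$ are independent, with mean $(q_1-eq_0)\,du=0$. Lemma A2 gives (A4).

Under Scheme B, the definition of $\bar Z$ gives the usual cancellation in a Cox score,
$$
\sum_i\{Z_i-\bar Z(u)\}Y_i(u)\mu(u\mid Z_i)\,dO_i(u)=0.
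$$
Therefore
$$
W(t)=n^{-1}\sum_i\int K_h\mathbf v\,d\xi_i,\qquad d\xi_i=\{Z_i-\bar Z(u)\}Y_i(u)\{N_i(u)-\mu(u\mid Z_i)\}\,dO_i(u). \tag{A5}
$$
Given $\mathcal D=\{(Z_i,C_i,O_i):i\le n\}$, the $\xi_i$ are independent and centred, and $|\xi_i|\le cO_i$. Apply (A1) to the visit counts in $O(1/h)$ intervals of length at most $2h$ that cover $T$. This gives $n^{-1}\sum_iO_i(J)\le ch$ for all $|J|\le2h$, outside a $\mathcal D$-measurable event of probability $O(n^{-3})$. Lemma A2, applied conditionally on $\mathcal D$, now gives (A4).

*Step 3: expansion of the score.* Put $\boldsymbol\alpha=H(\boldsymbol\beta-\boldsymbol\beta^*)$. The gradient of (1) with respect to $\boldsymbol\alpha$ is
$$
U_t(\boldsymbol\alpha)=W(t)-\int K_h\mathbf v\,\{\psi_u'(\theta(u))-\psi_u'(\beta(u))\}\,d\bar A(u).
$$
Let $\eta_n\to0$ be any positive nonrandom sequence, and suppose that $|\boldsymbol\alpha|\le\eta_n$. Write $\kappa(t)=\beta^{(p+1)}(t)/(p+1)!$. For $|v|\le1$, Condition 3 gives
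$$
\theta(u)-\beta(u)=\boldsymbol\alpha^{\mathrm T}\mathbf v-h^{p+1}\{\kappa(t)v^{p+1}+o(1)\},
$$
which tends to zero uniformly. Since $\psi_u'''$ is bounded and $\sigma_1/q_0$ is uniformly continuous, Taylor's formula and Lemma A1 give
$$
\psi_u'(\theta(u))-\psi_u'(\beta(u))=\{\theta(u)-\beta(u)\}\{\sigma_1(t)/q_0(t)+o(1)\}
$$
at every visit time with $|v|\le1$. Substitute this into $U_t$ and use (A3). Uniformly in $|\boldsymbol\alpha|\le\eta_n$,
$$
U_t(\boldsymbol\alpha)=W(t)-\sigma_1(t)\{\Omega(t)\boldsymbol\alpha-h^{p+1}\kappa(t)\mathbf b(t)\}+o(1)(|\boldsymbol\alpha|+h^{p+1}), \tag{A6}
$$
where $\Omega(t)=(m_{j+k}(t))_{j,k=0}^p$ and $\mathbf b(t)=(m_{p+1+k}(t))_{k=0}^p$.

*Step 4: location of the root.* If $h\le\tau/2$, the range of $v$ contains $[0,1]$ or $[-1,0]$. The integral of $K(v)\mathbf v\mathbf v^{\mathrm T}$ over either interval is positive definite, because $K$ has mass $1/2$ there and a nonzero polynomial has finitely many zeros. Hence the eigenvalues of $\sigma_1(t)\Omega(t)$ are at least some $2c_0>0$, uniformly in $t$ and $h$. For large $n$, (A6) yields
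$$
\boldsymbol\alpha^{\mathrm T}U_t(\boldsymbol\alpha)\le|\boldsymbol\alpha|\{|W(t)|+ch^{p+1}-c_0|\boldsymbol\alpha|\}\qquad(|\boldsymbol\alpha|\le\eta_n). \tag{A7}
$$

Choose $\eta_n=(\rho_n+h^{p+1})^{1/2}$. By (A4), the right-hand side of (A7) is negative on the sphere $|\boldsymbol\alpha|=\eta_n$. The maximum of (1) over the closed ball is therefore attained at an interior point $\widehat{\boldsymbol\alpha}$, where $U_t(\widehat{\boldsymbol\alpha})=0$. Inserting this point in (A7) gives
$$
c_0|\widehat{\boldsymbol\alpha}|\le|W(t)|+ch^{p+1}. \tag{A8}
$$
Since $\widehat\alpha_k=h^k\{\widehat\beta_k(t)-\beta^{(k)}(t)/k!\}$, the stated rate follows from (A4).

Finally, the Hessian is $-\int K_h\mathbf v\mathbf v^{\mathrm T}\psi_u''(\theta(u))\,d\bar A$. At each visit time, the variance $\psi_u''(b)$ is positive for $b=\beta(u)$ by Lemma A1. It is then positive for every $b$, because the set of subjects with positive weight does not depend on $b$. By (A3), $\int K_h\mathbf v\mathbf v^{\mathrm T}d\bar A$ is positive definite. Thus (1) is strictly concave, and $\widehat{\boldsymbol\alpha}$ is its only stationary point and its global maximizer. ∎

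*Proof of Theorem 2.* Put $J_t=[t-h,t+h]$. For large $n$ we have $J_t\subset T$, so $\Omega(t)=\Omega_1$ and $\mathbf b(t)=\mathbf b$. Lemma A1 does not involve $h$. The left-hand side of (A3) has variance $O\{(nh)^{-1}\}$, so Chebyshev's inequality can replace Lemma A2 in Step 1. Hence, at the fixed point $t$, (A3) and (A6) hold with $o_p(1)$ in place of $o(1)$. Inequality (A7) and strict concavity hold with probability tending to one.

We next find the limit law of $W(t)$. Let $\zeta_i(u)=N_i(u)$ under Scheme A, and $\zeta_i(u)=N_i(u)-\mu(u\mid Z_i)$ under Scheme B. By the definition of $W(t)$ and by (A5), $W(t)=n^{-1}\sum_iX_i+R$, where
$$
X_i=\int K_h\mathbf v\,(Z_i-e)Y_i\zeta_i\,dO_i,\qquad 
R=n^{-1}\sum_i\int K_h\mathbf v\,(e-\bar Z)Y_i\zeta_i\,dO_i .
$$
Let $\Delta$ be the maximum of $|\bar Z-e|$ over the visit times, so that $\Delta=O_p(\epsilon_n)$.

Under Scheme A, $|R|\le c\Delta\int K_h\,d\bar A=O_p\{(\log n/n)^{1/2}\}$, and $h\log n\to0$ because $nh^{2p+3}$ is bounded. Under Scheme B, the summands of $R$ are independent and centred given $\mathcal D$, so
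$$
E(|R|^2\mid\mathcal D)\le c\Delta^2(nh)^{-2}\sum_iO_i(J_t)=o_p\{(nh)^{-1}\}.
$$
In both cases,
$$
(nh)^{1/2}W(t)=(h/n)^{1/2}\sum_iX_i+o_p(1). \tag{A9}
$$

The $X_i$ are independent, identically distributed and centred. Write $X_iX_i^{\mathrm T}$ as a double sum over the visits of subject $i$, and separate the diagonal terms from the cross terms. This gives
$$
hE(X_iX_i^{\mathrm T})=h^{-1}\int K^2(v)\mathbf v\mathbf v^{\mathrm T}\sigma_2(u)\,\nu(du)+O\big[h^{-1}\operatorname{pr}\{O_i(J_t)\ge2\}\big]. \tag{A10}
$$
Since $N_i$ is monotone and bounded,
$$
|E\{N_i^2(u)-N_i^2(t)\mid Z_i=z\}|\le2B|\mu(u\mid z)-\mu(t\mid z)|.
$$
So $\sigma_2$ is continuous, by Condition 4 and dominated convergence. By (4), and by (A2) with $K^2$ in place of $K$, the right-hand side of (A10) tends to $\sigma_2(t)\Omega_2$. Each summand in (A9) is bounded by $c(nh)^{-1/2}$, which tends to zero. The Lindeberg central limit theorem gives
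$$
(nh)^{1/2}W(t)\to N(0,\sigma_2(t)\Omega_2)
$$
in distribution.

In particular, $|W(t)|+h^{p+1}=O_p\{(nh)^{-1/2}\}$. Repeat Step 4 with $\eta_n=(nh)^{-1/4}$. With probability tending to one there is a unique root, and (A8) gives $\widehat{\boldsymbol\alpha}=O_p\{(nh)^{-1/2}\}$. Setting $U_t(\widehat{\boldsymbol\alpha})=0$ in (A6) yields
$$
\widehat{\boldsymbol\alpha}-h^{p+1}\kappa(t)\Omega_1^{-1}\mathbf b=\sigma_1^{-1}(t)\Omega_1^{-1}W(t)+o_p\{(nh)^{-1/2}\},
$$
and Slutsky's theorem completes the proof. ∎
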